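\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\bF}{\mathbf F}
\newcommand{\xl}{\underline{\xi}}
\newcommand{\xu}{\overline{\xi}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\textbf{\Large Minimum Risk Monitoring of a Changing Gini Index}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} A Gini index must be published in each of $T$ periods. Each observed income costs $c$, each unit of squared error costs $A$, and the income distribution may change at any time. We compare the total risk with that of an oracle who knows when the changes occur and takes one survey of optimal size after each. As $T\to\infty$ with $cT\log T/A\to0$, the smallest attainable worst-case ratio of the two risks is asymptotic to
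\[
\Big(\frac{8}{\pi e}\Big)^{1/4}\sqrt{\log T}.
\]
This holds over any class that contains a neighborhood of some distribution, provided that squared relative incomes are uniformly integrable and the asymptotic variance of the sample index is bounded away from zero. No model for the changes is assumed. The optimal procedure audits its current figure by a randomized sequential test, which continues roughly as long as the discrepancy exceeds one standard error. Any schedule of sample sizes chosen in advance has a worst-case ratio of order at least $T^{1/4}$.}

\section{INTRODUCTION}

A government that wants to know whether its policies reduce inequality needs a series of measurements. Household surveys are expensive, so it must decide how large a survey should be and also when the last one has become out of date. We study the two decisions together.

For a distribution $F$ of non-negative incomes with mean $\mu>0$, the Gini index and its usual estimator from $n\ge2$ independent incomes are
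\[
G_F=\frac{E|X_1-X_2|}{2\mu},\qquad
G_n=\frac1{2\overline X_n}\binom n2^{-1}\sum_{i<j}|X_i-X_j|,
\]
with $G_n=0$ if $\overline X_n=0$. If $F$ has finite variance, the mean square error of $G_n$ is approximately $\xi^2/n$, where
\[
\xi^2=\xi^2(F)=E\psi^2(X),\qquad \psi(x)=\{E|x-X|-G_F(x+\mu)\}/\mu .
\]
The risk $A\xi^2/n+cn$ is minimized at $n_c=\xi\sqrt{A/c}$, with value $2\xi\sqrt{Ac}$. De and Chattopadhyay (2015) gave a stopping rule whose risk, divided by this minimum, tends to one as $c\downarrow0$ under moment conditions. This quotient is called the ratio regret. Their theorem says that not knowing $\xi$ costs nothing to first order.

Their motivation was the continuous evaluation of policy in countries that cannot afford frequent large surveys. Their theorem, however, concerns a single survey. If the population stays the same for $k$ periods, one survey of size $n_c\sqrt k$ serves all of them, at total risk $2\xi\sqrt{Ack}$. Repeating the optimal one-period survey is worse by the factor $\sqrt k$. But one can find out that nothing has changed only by paying for observations. We ask how much of this saving can be kept when the dates of change are unknown.

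\subsection{Literature Review and Our Contributions}

\subsubsection{Literature on minimum risk point estimation}

Robbins (1959) introduced the problem for a normal mean. Ghosh and Mukhopadhyay (1979) removed normality, and Sen and Ghosh (1981) treated U-statistics. Second-order results are due to Woodroofe (1977) and Chow and Martinsek (1982), among others, and Woodroofe (1985) proved local minimax bounds. For sequential confidence intervals for the Gini index, see Chattopadhyay and De (2016) and Shivam et al.\ (2026). All of these papers sample from an unchanging population.

\subsubsection{Literature on sampling from a changing population}

Sampling on successive occasions is classical (Patterson, 1950). The formulation closest to ours is that of Immorlica et al.\ (2021), who buy observations over time to track a Gaussian random walk with known parameters. Gokhale et al.\ (2026) bound the cost of maintaining a prescribed accuracy in terms of the path length of the target. Mazzetto and Upfal (2023) and Gafni et al.\ (2026) adapt to unknown changes when observations arrive free of charge at a fixed rate. Detection of a single change with controlled or costly sampling is studied by Assaf (1988), Assaf and Ritov (1989), Yakir (1996), and Dalang and Shiryaev (2015).

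Several ingredients of our proofs have precedents. Assaf and Ritov (1989) monitor by a succession of short sequential tests. Randomly launched tests at many scales, followed by restarts, are used in bandit problems by Auer et al.\ (2019) and Wei and Luo (2021). The critical role of the boundary $\pm\sqrt t$ for Brownian motion appears in Breiman (1967) and Shepp (1967). Self-similar supersolutions were used to prove sharp inequalities by Davis (1976), and Lerche (1986) relates tests of power one to optimal stopping of mixed likelihood ratios.

\subsubsection{Contributions of this paper}

We find the minimax ratio regret over $T$ periods to first order, including its constant, for arbitrary sequences of distributions from a nonparametric class. The class must satisfy conditions (C1) and (C2) below, and $A/c$ must be large compared with $T\log T$. The upper bound is a finite-horizon oracle inequality, which also covers gradual drift. The lower bound applies to all sequential procedures and holds in every neighborhood of every distribution with $0<\xi<\infty$. As far as we know, even the order $\sqrt{\log T}$ is new, also for a normal mean with known variance.

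Section 2 formulates the problem and describes the procedure. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. The proofs are in the appendix.

\section{SEQUENTIAL METHOD OF ESTIMATION}

\subsection{Risk and Benchmarks}

Let $\bF=(F_1,\dots,F_T)$ be an unknown, non-random sequence of income distributions. Write $\theta_t=G_{F_t}$ and $\xi_t=\xi(F_t)$. In period $t$, a \emph{procedure} draws $N_t\ge0$ fresh independent incomes from $F_t$, one at a time, and then publishes $\widehat\theta_t$. Each decision may depend on everything observed so far and on auxiliary randomization. The risk is
\[
R(\bF)=\sum_{t=1}^T\big\{A\,E(\widehat\theta_t-\theta_t)^2+c\,EN_t\big\}.
\]

For an interval $I$ of periods, let $\overline\theta_I$ be the average of $\theta_t$ over $I$, and put
\[
D(I)=\sum_{t\in I}(\theta_t-\overline\theta_I)^2,\qquad v(I)=\sum_{t\in I}\xi_t^2 .
\]
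Let $\cP_0$ be the partition of $\{1,\dots,T\}$ into maximal intervals on which $F_t$ is constant. Our two benchmarks are
\[
R^0(\bF)=\sum_{I\in\cP_0}2\sqrt{Ac\,v(I)},\qquad
R^*(\bF)=\min_{\cP}\sum_{I\in\cP}\Big\{A\,D(I)+2\sqrt{Ac\,v(I)}\Big\},
\]
where $\cP$ ranges over all partitions into intervals. The first is the first-order risk of an oracle who takes a survey of optimal size at the start and after each change. The second belongs to a stronger oracle, who also knows which changes are not worth a survey. It publishes one figure throughout $I$, computed with hindsight from $n$ incomes spread evenly over $I$, and minimizes $AD(I)+Av(I)/n+cn$. Clearly $R^*\le R^0$, and both equal $2cn_c$ when $T=1$.

For $0<\eta<1$, let $\cN(F,\eta)$ be the set of distributions whose density with respect to $F$ lies in $[1-\eta,1+\eta]$. We use two conditions on a class $\cF$ of income distributions.
\begin{itemize}
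\item[(C1)] The variables $(X/\mu)^2$ are uniformly integrable over $\cF$, and $\xl=\inf_{\cF}\xi>0$.
\item[(C2)] $\cF$ contains $\cN(F,\eta)$ for some $F$ and $\eta$.
\end{itemize}
For example, the increasing classes
\begin{equation}\label{classes}
\cF_j=\{F:\ E(X/\mu)^{2+1/j}\le j,\ \ \xi(F)\ge1/j\}
\end{equation}
satisfy both conditions for large $j$. Their union consists of all distributions with $\xi>0$ and a finite moment of some order above two.

Under (C1), $\xu=\sup_{\cF}\xi$ is finite, because $|\psi(x)|\le1+x/\mu$. Let $V_n$ be the point of $[\xl,\xu]$ nearest to
\begin{equation}\label{Vn}
\frac1{\overline X_n}\bigg[\frac1n\sum_{i=1}^n\Big\{\frac1{n-1}\sum_{j=1}^n|X_i-X_j|-G_n(X_i+\overline X_n)\Big\}^2\bigg]^{1/2},
\end{equation}
with $0/0=0$. Apart from the truncation and degrees-of-freedom factors, this is the estimator of $\xi$ used by De and Chattopadhyay (2015).

\begin{lemma}\label{gini}
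Assume (C1). There is $\sigma<\infty$ such that $E(G_n-G_F)^2\le\sigma^2/n$ for all $n\ge2$ and $F\in\cF$. If $n\to\infty$ and $F\in\cF$ varies arbitrarily with $n$, then $\sqrt n(G_n-G_F)/\xi(F)$ converges in law to $N(0,1)$, its square is uniformly integrable, and $V_n/\xi(F)\to1$ in probability.
\end{lemma}

Throughout, $\varphi_s$ is the $N(0,s)$ density, $\varphi=\varphi_1$, and
\[
\lambda=\sqrt{A/c},\qquad \kappa=2\varphi(1),\qquad \chi=\sqrt{2\kappa}=\Big(\frac8{\pi e}\Big)^{1/4}\approx0.984 .
\]

\subsection{Auditing a Figure}

Let $\nu_n=\varphi_n-\varphi_{n-1}$, where $\varphi_0$ is the unit mass at zero. Write $\nu_n^\pm$ for the positive and negative parts, so that $\nu_1^+=\varphi$. Define
\[
\alpha_1(x)=1,\qquad \alpha_n(x)=\frac{\nu_n^+(x)}{(\nu_{n-1}^+*\varphi)(x)}\quad(n\ge2).
\]
Since $\nu_n=\nu_{n-1}*\varphi$, each $\alpha_n$ is a continuous function with values in $[0,1]$. For $n\ge2$ it vanishes exactly when $x^2\le n(n-1)\log\{n/(n-1)\}$, a threshold between $n-1$ and $n$.

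Fix a large integer $M$ and let $H=\lceil M\log M\rceil$. Suppose that a figure $g$ is to be compared with the current population. A \emph{stage} with batch size $b$ has at most $H$ steps. At step $i$, draw a fresh batch of $b$ incomes and compute $Y_i=\sqrt b\,(G_b-g)/V_b$ from this batch. The step is \emph{passed} with probability $\alpha_i(Y_1+\dots+Y_i)$. The stage ends as soon as a step is not passed. The stage is passed if all $H$ steps are passed, which is evidence against $g$.

For integers $b\le n$, the \emph{audit} with parameters $(g,b,n)$ is as follows. Let $j_1\ge0$ be the least integer with $bM^{j_1}\ge n$. Stages $j=0,\dots,j_1$ have batch sizes $bM^j$.
\begin{itemize}
\item Stage $0$ is always run.
\item Stage $j\ge1$ is run if stage $j-1$ was run and passed. Otherwise it is run with probability $M^{-j}$.
\item The audit raises an \emph{alarm} if stage $j_1$ is run and passed.
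\end{itemize}

\subsection{The Monitoring Procedure}\label{procedure}

Besides $M$, $\xl$ and $\xu$, the procedure uses integers $m,r\ge2$ and a large number $K_0$. Put
\[
K(a)=K_0+\log a,\qquad \omega(a)=\sqrt{aK(a)},\qquad n_k=\lceil\lambda\sqrt k\,\rceil .
\]
Time is divided into \emph{cycles}. The first starts in period 1, and a new one starts after each alarm. The \emph{age} of a period is its position $k=1,2,\dots$ in its cycle. A \emph{survey} at age $k$ computes the sample Gini index of $n_k$ fresh incomes. Ages $k\ge r$ are grouped into \emph{blocks}. The first block is $\{r\}$, and each interval $(r2^i,r2^{i+1}]$, $i\ge0$, is cut into $r$ blocks of length $2^i$. In a period $t$ of age $k$ we proceed as follows.

\medskip\noindent
Step 1: Draw a pilot sample of size $m$, and let $\zeta_t=V_m$. Let $a_t$ be the sum of $\zeta_s^2$ over the earlier periods $s$ of the current cycle.

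\smallskip\noindent
Step 2: If $k\le r$, take a survey and publish its result.

\smallskip\noindent
Step 3: If $k>r$, let $g_t$ be the result of the reference survey of the preceding block (see Step 4). Run the audit $(g_t,b_t,n_k)$, where
\[
b_t=\lceil2\rho_t\zeta_t^2\rceil,\qquad \rho_t=\frac{\lambda}{\chi\,\omega(a_t)}.
\]
If there is no alarm, publish $g_t$. If there is an alarm, take a survey, publish its result, and end the cycle.

\smallskip\noindent
Step 4: In each block, one age is selected uniformly at random, independently of everything else. If $k$ is that age, take an additional survey, called the \emph{reference survey}. Neither its date nor its result is used before the next block.

\section{THEORETICAL RESULTS}

We first state the operating characteristics of an audit. The odds of an alarm grow at least in proportion to the squared error of the audited figure. Unless an alarm is likely, the expected sample size is only logarithmic in $n/b$.

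\begin{lemma}\label{audit}
Assume (C1) and let $\eps>0$. There are constants $M$, $b_0$ and $C$ such that the following holds for all $F\in\cF$, all real $g$ and all $b_0\le b\le n$. Put $x=b(G_F-g)^2/\{2\xi^2(F)\}$. The alarm probability $P$ and the sample size $N$ of the audit $(g,b,n)$ satisfy
\[
\frac x{1+x}\le P\le C\Big(x+\frac bn\Big),\qquad
EN\le(1+\eps)\frac\kappa2\,b\log\frac nb+C(b+nP).
\]
\end{lemma}

\begin{theorem}[Oracle inequality]\label{upper}
Assume (C1) and let $\eps>0$. There are $M,m,r,K_0$ and $C$, depending only on $\eps$ and $\cF$, with the following property. If $A/c\ge CT\log(2T)$, then for every $\bF\in\cF^T$ and every partition $\cP$ into intervals, the procedure of Section \ref{procedure} satisfies
\begin{equation}\label{oracle}
R(\bF)\le\sum_{I\in\cP}\Big\{C A\,D(I)+(1+\eps)\,\chi\sqrt{\log|I|+C}\;\cdot2\sqrt{Ac\,v(I)}\Big\}.
\end{equation}
\end{theorem}

The procedure does not use $T$. The logarithm in \eqref{oracle} involves only the length of each interval, and it does not multiply the approximation error $D(I)$. The next theorem shows that neither the logarithm nor its coefficient can be improved.

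\begin{theorem}[Lower bounds]\label{lower}
Let $F$ have finite variance and $\xi(F)>0$, and let $0<\eta<1$. Suppose that $A/c\ge T$. Procedures may depend on $F,\eta,T,A$ and $c$.
\begin{itemize}
\item[(i)] Let $0<\beta<\chi$. There is $T_0=T_0(F,\eta,\beta)$ such that, for $T\ge T_0$, every procedure has
\[
R(\bF)\ge\beta\sqrt{\log T}\,R^0(\bF)\quad\text{for some }\bF\in\cN(F,\eta)^T.
\]
\item[(ii)] There is $\beta_0=\beta_0(F,\eta)>0$ such that every procedure whose sample sizes are chosen before sampling begins, possibly at random, has
\[
R(\bF)\ge\beta_0T^{1/4}R^0(\bF)\quad\text{for some }\bF\in\cN(F,\eta)^T.
\]
\end{itemize}
\end{theorem}

Together these bounds give our main result.

\begin{theorem}[Minimax ratio regret]\label{main}
Assume (C1) and (C2). Let $T\to\infty$ and $cT\log T/A\to0$. Then, with the infima taken over all procedures,
\[
\inf\sup_{\bF\in\cF^T}\frac{R(\bF)}{R^*(\bF)}\ \sim\ \inf\sup_{\bF\in\cF^T}\frac{R(\bF)}{R^0(\bF)}\ \sim\ \Big(\frac8{\pi e}\Big)^{1/4}\sqrt{\log T}.
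\]
Moreover, there is a procedure depending only on $T$ and $A/c$ whose worst-case ratio $R/R^*$ is at most $\{\chi+o(1)\}\sqrt{\log T}$ on each of the classes \eqref{classes}.
\end{theorem}

Thus ignorance of the variances remains free to first order, as it is for one survey. Ignorance of the dates of change has a price that diverges, though slowly. Part (ii) of Theorem \ref{lower} shows that a fixed calendar of surveys pays a polynomial price, however the data are analyzed.

\section{EXTENSIONS AND DISCUSSIONS}

\subsection{The Origin of the Constant}

The following calculation is informal and is not used in the proofs. If an error $\delta$ raises an alarm with odds $\rho\delta^2$, then the squared error accumulated before an alarm is about $1/\rho$, whatever the pattern of the errors. This protection costs about $\kappa\rho\xi^2$ observations per period for each unit of $\log\delta^2$ that it covers. In a long cycle the relevant range has length about $\log T$. With $\rho=y/\sqrt k$ at age $k$, a cycle of length $k$ has risk about
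\[
c\sqrt k\,\big(2\kappa y\xi^2\log T+\lambda^2/y\big).
\]
The minimum over $y$ is $\sqrt{2\kappa\log T}$ times $2\xi\sqrt{Ack}$.

The lower bound must show that no test improves on $\kappa$, that errors of very different sizes and durations cannot be detected with the same observations, and that no other dependence on age is better. The hardest sequences have long stable spells interrupted by short spells of sparse fluctuations.

\subsection{Structural Breaks and Gradual Drift}

Assume the conditions of Theorem \ref{upper}. If $\theta_t$ is constant on each of $S$ intervals, then \eqref{oracle} and the inequalities of Cauchy--Schwarz and Jensen give
\[
R(\bF)\le C\sqrt{Ac\,ST\log(eT/S)}.
\]
The distributions may vary within these intervals, as long as the index does not.

Next let $\mathcal V=\sum_{t<T}|\theta_{t+1}-\theta_t|$. For $y>0$, start a new interval whenever $\theta_t$ differs by more than $y$ from its value at the start of the current one. This gives at most $1+\mathcal V/y$ intervals, with $\sum D(I)\le Ty^2$. Optimizing over $y$ in \eqref{oracle} yields
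\[
R(\bF)\le C\Big\{\sqrt{AcT\log(2T)}+(AT)^{3/5}\big(c\,\mathcal V\log(2T)\big)^{2/5}\Big\}.
\]
The procedure knows neither $S$ nor $\mathcal V$. We do not claim that the logarithms in these two consequences are necessary.

\subsection{Other Parameters}

The upper bound uses the Gini index only through Lemma \ref{gini} and the bounds on $\xi$. The lower bound uses it only through Lemma \ref{embed}. The same minimax constant therefore applies to any parameter for which these statements hold. They are immediate for the mean of a normal distribution with known variance.

\section{CONCLUDING REMARKS}

Minimum risk estimation can decide when to survey as well as how much to sample, without a model for the evolution of the population. Under (C1) and (C2), and when $A/c$ is large compared with $T\log T$, the best worst-case ratio regret is asymptotic to $\chi\sqrt{\log T}$.

The result is of first order. We have not optimized the constants $C$, and we make no claim about numerical performance over short horizons. Horizons longer than those allowed in Theorem \ref{main}, incomes with infinite variance, and panels that revisit the same households are not covered.

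\section{APPENDIX: AUXILIARY RESULTS AND PROOFS}

\subsection{Proof of Lemma \ref{gini}}

By scale invariance take $\mu=1$, and let $B=\sup_{\cF}EX^2$. If $\overline X_n>0$, then $G_n-G_F=U_n/\overline X_n$, where $U_n$ is the U-statistic with kernel $\{|x-y|-G_F(x+y)\}/2$. This kernel has mean zero and second moment at most $B$. The decomposition of Hoeffding (1948) gives
\[
EU_n^2\le\frac{2B}n,\qquad E\Big\{U_n-\frac1n\sum_{i=1}^n\psi(X_i)\Big\}^2\le\frac{2B}{n(n-1)}.
\]
From $Ee^{-sX}\le\exp(-s+Bs^2/2)$ for $s\ge0$, we get $P(\overline X_n<1/2)\le e^{-n/(8B)}$. Since both indices lie in $[0,1]$,
\begin{equation}\label{dom}
(G_n-G_F)^2\le4U_n^2+I(\overline X_n<1/2).
\end{equation}
This proves the first assertion.

The variables $\psi^2(X)\le(1+X)^2$ are uniformly integrable over $\cF$. By Lindeberg's theorem, $\sqrt nU_n/\xi$ converges in law to $N(0,1)$. Its second moment tends to one, so its square is uniformly integrable. Both properties pass to $\sqrt n(G_n-G_F)/\xi$, by \eqref{dom} and because $\overline X_n\to1$ in probability.

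Finally, $(n-1)^{-1}\sum_j|X_i-X_j|$ differs from its conditional mean given $X_i$ by a variable with second moment at most $2B/(n-1)$. Also $G_n-G_F\to0$ in probability and $n^{-1}\sum X_i^2=O_P(1)$. By the triangle inequality, \eqref{Vn} equals $\{n^{-1}\sum\psi^2(X_i)\}^{1/2}+o_P(1)$. The weak law for uniformly integrable arrays completes the proof. \qed

\subsection{Proof of Lemma \ref{audit}}

\begin{lemma}\label{gauss}
Suppose that the $Y_i$ are independent $N(u,1)$ variables, and let $P_n(u)$ be the probability of passing steps $1,\dots,n$. For $n\ge2$,
\[
0<P_n(u)-(1-e^{-u^2/2})\le\frac\kappa2\log\frac n{n-1}.
\]
Also, $1-\alpha_n(x)\le C_ne^{-|x|}$ for some constants $C_n$.
\end{lemma}

\begin{proof}
For $u=0$, induction shows that $Y_1+\dots+Y_n$ has subdensity $\nu_n^+$ on the event that the first $n$ steps are passed. For general $u$, this subdensity is multiplied by $e^{ux-nu^2/2}$. The integral of this factor against $\nu_n$ is $1-e^{-u^2/2}$. Hence the difference to be bounded is $\int\nu_n^-(x)e^{ux-nu^2/2}dx$, which is positive.

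Differentiation of $\varphi_s$ gives $\nu_n(x)=\int_{n-1}^n(x^2/s-1)\varphi_s(x)\,ds/(2s)$. With $Z$ standard normal, the difference is therefore at most
\[
\int_{n-1}^nE\{1-(Z+u\sqrt s)^2\}^+\,\frac{ds}{2s}.
\]
An interval centered at zero has the greatest normal probability when the mean is zero. So the expectation is at most $E(1-Z^2)^+=\kappa$.

For the last assertion, note that $1-\alpha_n\le(\nu_{n-1}^-*\varphi)/(\nu_{n-1}^+*\varphi)$. The measure $\nu_{n-1}^-$ is supported in some interval $[-a,a]$, and $\nu_{n-1}^+$ gives positive mass to $[a+1,a+2]$. For $x>a+2$ the ratio is thus at most a constant times $\varphi(x-a)/\varphi(x-a-1)$, which is $O(e^{-x})$. Negative $x$ follow by symmetry.
\end{proof}

\begin{lemma}\label{stage}
Assume (C1) and fix $H\ge2$. There is $b_0$ such that the following holds for $b\ge b_0$, $F\in\cF$ and real $g$, with $x=b(G_F-g)^2/(2\xi^2)$. A stage with batch size $b$ is passed with probability at least $x/(1+x)$. If $x\le1/H$, it is passed with probability at most $2/H$, and its expected number of steps is at most $4+(\kappa/2)\log H$.
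\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which $b\to\infty$ and $u=\sqrt b(G_F-g)/\xi$ converges in $[-\infty,\infty]$. Here $x=u^2/2$ and $Y_i=(u+Z_i)\xi/V_b$, where $Z_i=\sqrt b(G_b-G_F)/\xi$ and $V_b$ are computed from batch $i$.

Suppose that the limit of $u$ is finite. By Lemma \ref{gini} and the continuity of the $\alpha_i$, the passing probabilities converge to those of Lemma \ref{gauss}. In the limit, $P_H>1-e^{-x}\ge x/(1+x)$. If $x\le1/H$, we also have
\[
P_H\le\frac1H+\frac\kappa{2(H-1)}<\frac2H,\qquad 1+\sum_{n=1}^{H-1}P_n\le3+\frac\kappa2\log H .
\]
All the required inequalities are strict in the limit, a contradiction.

Suppose that $|u|\to\infty$, so that only the first assertion matters. Uniform integrability gives $P(\max_{i\le H}|Z_i|>|u|/2)=o(u^{-2})$. Outside this event, all $Y_i$ have the same sign and $|Y_i|\ge|u|\xl/(2\xu)$. By the last assertion of Lemma \ref{gauss}, the probability of not passing is $o(u^{-2})$. This is eventually less than $1/(1+x)$, again a contradiction.
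\end{proof}

\begin{proof}[Proof of Lemma \ref{audit}]
Let $q_j$ be the probability that stage $j$ is run, and $s_j$ the probability that it is passed if run. Lemma \ref{stage} applies to stage $j$ with $xM^j$ in place of $x$. We have $q_0=1$ and
\[
q_{j+1}=q_js_j+(1-q_js_j)M^{-j-1}.
\]
If $q_js_j\ge x/(1+x)$, then
\[
q_{j+1}s_{j+1}\ge\frac{x+M^{-j-1}}{1+x}\cdot\frac{x}{x+M^{-j-1}}=\frac x{1+x}.
\]
By induction, $P\ge x/(1+x)$.

Take $M$ so large that $h=(1-2M/H)^{-1}$ lies in $(1,2]$. Let $j^*\le\infty$ be the least $j\ge0$ with $xM^j>1/H$. For $j<j^*$ we have $s_j\le2/H$, so induction gives $q_j\le hM^{-j}$ for $j\le\min(j^*,j_1)$. For $j^*\le j\le j_1$,
\[
q_j\le q_{j^*}+\sum_{i>j^*}M^{-i}\le3M^{-j^*}\le3H\min(1,x)\le6HP .
\]
In particular, $P\le q_{j_1}\le2b/n+3Hx$. Treating the stages $j<j^*$ and $j\ge j^*$ separately, we obtain
\[
EN\le(j_1+1)\,hb\Big(4+\frac\kappa2\log H\Big)+12H^2P\,bM^{j_1}.
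\]
Here $bM^{j_1}\le Mn$ and $j_1\le1+\log(n/b)/\log M$. Since $h\{4+(\kappa/2)\log H\}/\log M\to\kappa/2$ as $M\to\infty$, a large $M$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

It suffices to take $\eps<1/2$ and prove \eqref{oracle} with $(1+\eps)^7/(1-\eps)$ in place of $1+\eps$.

\medskip\noindent\emph{Choice of constants.}
Take $M$ and $b_0$ from Lemma \ref{audit}. By Lemma \ref{gini} and bounded convergence, choose $m$ so that $E(V_m^2/\xi^2)$ and $E(\xi^2/V_m^2)$ are at most $1+\eps$ throughout $\cF$. Choose $r$ so that
\begin{equation}\label{rchoice}
2\xu^2/(r\xl^2)\le\eps/(1+\eps).
\end{equation}
The number $K_0$ is chosen last and is taken sufficiently large several times below. Until the final step, $C$ denotes constants that do not depend on $K_0$. We may assume that $K\ge1$ on $[\xl^2,\infty)$. On that range $\omega$ increases and $\omega(a)/a$ decreases, so $\omega$ is subadditive.

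In an audited period of age $k$, we have $(k-1)\xl^2\le a_t\le(k-1)\xu^2$ and $\zeta_t^2\le\eps a_t$. Once $K_0$ is fixed, take the constant in the condition on $A/c$ so large that $\lambda\ge2\sqrt T$ and $2\rho_t\zeta_t^2\ge\max(b_0,1/\eps)$ always hold. Then
\[
b_0\le b_t\le2(1+\eps)\rho_t\zeta_t^2,\qquad
C^{-1}a_t\sqrt{K(a_t)}\le n_k/b_t\le Ca_t\sqrt{K(a_t)}.
\]
For large $K_0$ it follows that $b_t\le n_k$ and $\log(n_k/b_t)\le(1+\eps)K(a_t)$.

For a set $J$ of periods, write $a(J)=\sum_{t\in J}\zeta_t^2$. Let
\[
\Omega=E\sum_J\omega(a(J)),
\]
where the sum is over the cycles, the last being cut off at $T$. This is finite. Moreover,
\begin{equation}\label{absorb}
E\sum_J\sqrt{|J|}\le\frac{\Omega}{\xl\sqrt{K(\xl^2)}},
\end{equation}
and the coefficient of $\Omega$ tends to zero as $K_0\to\infty$.

\medskip\noindent\emph{The risk in terms of $\Omega$.}
Condition on the history before an audited period $t$. This fixes $\rho_t$ and $\delta_t=\theta_t-g_t$. Let $P_t$ be the conditional probability of an alarm. Given the pilot sample as well, Lemma \ref{audit} bounds the probability of no alarm by $w/(w+\rho_t\delta_t^2)$, where $w=\xi_t^2/\zeta_t^2$. This bound is increasing and concave in $w$. Jensen's inequality gives $1-P_t\le(1+\eps)/(1+\eps+\rho_t\delta_t^2)$, that is,
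\begin{equation}\label{miss}
\lambda^2\delta_t^2(1-P_t)\le(1+\eps)\chi\lambda\,\omega(a_t)P_t .
\end{equation}
The upper bound on the alarm probability gives
\begin{equation}\label{false}
\omega(a_t)P_t\le C\lambda(\delta_t^2+1/n_k).
\end{equation}
A cycle has at most one alarm. By \eqref{miss}, the errors in audited periods without an alarm contribute at most $(1+\eps)\chi\lambda\Omega$ to $R/c$.

Now consider the sample size of the audit, given the history and the pilot sample. Leave aside the term $CnP$ of Lemma \ref{audit}. For large $K_0$, the rest of the bound is at most
\begin{align*}
(1+\eps)^4\kappa\rho_t\zeta_t^2K(a_t)
&=(1+\eps)^4\chi\lambda\sqrt{K(a_t)}\,\frac{\zeta_t^2}{2\sqrt{a_t}}\\
&\le(1+\eps)^5\chi\lambda\sqrt{K(a_t)}\Big(\sqrt{a_t+\zeta_t^2}-\sqrt{a_t}\Big).
\end{align*}
The sum over a cycle $J$ is at most $(1+\eps)^5\chi\lambda\,\omega(a(J))$.

Each remaining item is bounded, in expectation, by a charge of $C\lambda\sqrt{|J|}$ to each cycle $J$:
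\begin{itemize}
\item The pilot samples use $m|J|\le m\lambda\sqrt{|J|}$ observations.
\item Steps 2 and 3 take at most $r+1$ surveys. Each has size at most $2\lambda\sqrt{|J|}$, and its error contributes at most $\lambda^2\sigma^2/n_k\le\sigma^2\lambda$.
\item The term $CnP$ amounts to a charge of $Cn_k$ when an alarm occurs.
\item There is at most one reference survey at age $r$. For each $i$ with $r2^i<|J|$ there are at most $r$ more, of size at most $2\lambda\sqrt{r2^{i+1}}$ each.
\end{itemize}
By \eqref{absorb}, these items total at most $\eps\chi\lambda\Omega$ for large $K_0$. Hence
\begin{equation}\label{riskomega}
R(\bF)/c\le2(1+\eps)^5\chi\lambda\,\Omega .
\end{equation}

\medskip\noindent\emph{Comparison of the cycles with $\cP$.}
For $t\in I\in\cP$, let $e_t=(\theta_t-\overline\theta_I)^2$. Put $D=\sum_te_t=\sum_ID(I)$, and write $k_t$ for the age of period $t$. Call an audited period $t$ \emph{interior} if all periods from the start of the preceding block through $t$ lie in one member of $\cP$. This property is determined before period $t$. By \eqref{false}, the cycles that end with an alarm in an interior period contribute to $\Omega$ at most
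\begin{equation}\label{interior}
C\lambda\,E\sum_{t\text{ interior}}(\delta_t^2+1/n_{k_t}).
\end{equation}

Let $B$ be a block of periods completed without an alarm. Let $s$ and $g$ be the date and result of its reference survey. The next block has at most $2|B|$ periods, and each interior period $t$ in it satisfies
\[
\delta_t^2\le3e_t+3e_s+3(g-\theta_s)^2 .
\]
Whether $B$ is completed without an alarm does not depend on its own reference survey. Given this event and the starting date of the cycle, $s$ is therefore uniform on $B$, and the conditional expectation of $|B|\{e_s+(g-\theta_s)^2\}$ is at most $\sum_{t\in B}(e_t+\sigma^2/n_{k_t})$. Completed blocks are disjoint, so
\[
E\sum_{t\text{ interior}}\delta_t^2\le9D+6\sigma^2E\sum_{t=1}^T\frac1{n_{k_t}}.
\]
Also $\lambda\sum_t1/n_{k_t}\le2\sum_J\sqrt{|J|}$. By \eqref{absorb}, the quantity \eqref{interior} is at most $C\lambda D+\eps\Omega$ for large $K_0$.

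Every other cycle $J$ either ends at $T$ or ends with an alarm in a period that is not interior. At age $k>r$, the current and preceding blocks have total length at most $2k/r$. In both cases, therefore, $J$ has an initial segment $J'$ that ends at the right endpoint of a member of $\cP$ and satisfies $|J\setminus J'|\le2|J|/r$. By \eqref{rchoice}, $a(J)\le(1+\eps)a(J')$, and so $\omega(a(J))\le(1+\eps)\omega(a(J'))$.

The segment $J'$ is covered by the members of $\cP$ whose right endpoints lie in $J'$. No member is used in this way by two cycles. By subadditivity, these cycles contribute at most $(1+\eps)\sum_IE\omega(a(I))$ to $\Omega$. Since $a(I)\le\xu^2|I|$ and $Ea(I)\le(1+\eps)v(I)$, Jensen's inequality now yields
\[
(1-\eps)\Omega\le C\lambda D+(1+\eps)^2\sum_{I\in\cP}\sqrt{v(I)\,K(\xu^2|I|)}.
\]
Substitute this in \eqref{riskomega}, and use $c\lambda^2=A$ and $c\lambda=\sqrt{Ac}$. \qed

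\subsection{Lemmas to Prove the Lower Bounds}

Fix $F$ and $\eta$ as in Theorem \ref{lower}, and write $\xi=\xi(F)$. The first lemma replaces incomes by a Brownian motion, with arbitrarily little loss in the constant.

\begin{lemma}\label{embed}
For every $\gamma_0\in(0,\xi)$ there are $\gamma\in(\gamma_0,\xi]$ and distributions $F^u$, $u\in\mathbb R$, with $F^0=F$ and the following properties.
\begin{itemize}
\item[(i)] As $u\to0$, $dF^u/dF=1+O(u)$ uniformly, $\xi(F^u)\to\xi$, and $G_{F^u}=G_F+\gamma u+O(u^2)$.
\item[(ii)] An observation from $F^u$ can be generated, without knowledge of $u$, by watching a Brownian motion with drift $u$ until a randomized stopping time. This time has mean one when $u=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Approximate $\psi/\xi$ in $L^2(F)$ by a bounded function $s$ with $Es(X)=0$, $Es^2(X)=1$ and $\gamma=Es(X)\psi(X)>\gamma_0$. We use Skorokhod's construction (Kallenberg, 2002, Chapter 14). The law of $s(X)$ is a mixture of centered laws on pairs $\{-a,b\}$, with $0\le a,b\le\sup|s|$. Draw a pair from the mixing distribution, and run the Brownian motion until it reaches a point $y$ of the pair. Then draw $X$ from its conditional law under $F$ given $s(X)=y$. Let $F^u$ be the law of the result when the drift is $u$. Then $F^0=F$, and the mean time for $u=0$ is $E(ab)=Es^2(X)=1$.

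For $a,b>0$, the probability of reaching $b$ first is $e^{ub}\sinh(ua)/\sinh\{u(a+b)\}$. This is $1+ub+O(u^2)$ times its value at $u=0$, uniformly in the pair. The corresponding factor for $-a$ is $1-ua+O(u^2)$. Hence $dF^u/dF=1+us+O(u^2)$ uniformly. Substitution in the integrals defining $G_F$ and $\xi$ proves (i).
\end{proof}

The next inequality shows that no sequential test improves on the constant $\kappa$.

\begin{lemma}\label{brown}
There is a function $\varepsilon(\Lambda)$, tending to zero as $\Lambda\to\infty$, with the following property. If $W$ is a standard Brownian motion in some filtration, $\tau$ is a bounded stopping time and $\Lambda\ge e$, then
\[
\int_{-\infty}^\infty E\big(e^{uW_\tau-u^2\tau/2}-\Lambda\big)^+\frac{du}{|u|^3}\le\frac{1+\varepsilon(\Lambda)}\kappa\,E\tau .
\]
\end{lemma}

\begin{proof}
Let $w(z)=0$ for $|z|\le1$, and otherwise let
\[
w(z)=(z^2-1)\int_1^{|z|}\frac{2\{\varphi(1)-y\varphi(y)\}}{(y^2-1)^2\varphi(y)}\,dy .
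\]
The integrand is positive and tends to $1/2$ as $y\downarrow1$. So $w$ is non-negative and continuously differentiable, with a piecewise continuous second derivative. For $z>1$,
\[
\varphi(z)\{(z^2-1)w'(z)-2zw(z)\}=2\{\varphi(1)-z\varphi(z)\}.
\]
Differentiating gives $w''-zw'+2w=2$ for $|z|>1$. By l'H\^opital's rule,
\begin{equation}\label{wtail}
w(z)\sim\frac\kappa{|z|^3\varphi(z)}\qquad(|z|\to\infty).
\end{equation}
In particular, $\int w\varphi<\infty$.

The function $U(x,t)=tw(x/\sqrt t)$ satisfies $U_t+U_{xx}/2=I(x^2>t)\le1$ off the boundary $x^2=t$, across which its first derivatives are continuous. By It\^o's formula, $U(W_t,t)-t$ is a local supermartingale on $[s,\infty)$ for every $s>0$. Since $U\ge0$, Fatou's lemma gives $E\{U(W_\tau,\tau);\tau>s\}\le s\int w\varphi+E\tau$. Letting $s\downarrow0$, we obtain
\begin{equation}\label{super}
E\{\tau\,w(W_\tau/\sqrt\tau);\ \tau>0\}\le E\tau .
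\end{equation}

By scaling, the left side of the lemma is $E\{\tau\Psi(W_\tau/\sqrt\tau);\tau>0\}$, where
\[
\Psi(z)=\int(e^{uz-u^2/2}-\Lambda)^+|u|^{-3}du .
\]
This even function vanishes unless $z^2>2\log\Lambda$. For $z>0$ its integrand vanishes unless $u>1/z$. Hence
\[
\Psi(z)\le\frac1{\varphi(z)}\int_{1/z}^\infty\varphi(u-z)\,u^{-3}du\sim\frac1{z^3\varphi(z)}\qquad(z\to\infty).
\]
For the last relation, the range $u\le z/2$ contributes at most $z^3e^{-z^2/8}$ to the integral, and dominated convergence applies to the rest. By \eqref{wtail}, $\Psi\le\{1+\varepsilon(\Lambda)\}w/\kappa$ everywhere, with $\varepsilon(\Lambda)\to0$. Now apply \eqref{super}.
\end{proof}

\begin{lemma}\label{seq}
Let $\beta>0$ and $\beta^2<2\kappa'$. There is $k_0$ such that no positive numbers $y_1,\dots,y_{k_0}$ satisfy
\begin{equation}\label{system}
\sum_{i<k}y_i+\frac{\kappa'}{y_k}\le2\beta\sqrt k\qquad\text{for all }k\le k_0 .
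\end{equation}
\end{lemma}

\begin{proof}
The inequalities for $k$ and $k+1$ confine $y_k$ to a compact subset of $(0,\infty)$. If there were a solution for every $k_0$, a diagonal argument would give an infinite solution. Let $a=\liminf k^{-1/2}\sum_{i<k}y_i\le2\beta$. For every $a'<a$ and all large $k$, we have $y_k\ge\kappa'/\{(2\beta-a')\sqrt k\}$. Summation gives $a(2\beta-a')\ge2\kappa'$. Thus $2\kappa'\le a(2\beta-a)\le\beta^2$, a contradiction.
\end{proof}

Fix $0<\beta<\chi$. Choose $\gamma$ in Lemma \ref{embed} and an integer $d\ge4$ so that
\[
\kappa_1=\kappa\,\frac{d-2}{d+1}\quad\text{and}\quad\kappa'=\kappa_1\frac{\gamma^2}{\xi^2}\quad\text{satisfy}\quad2\kappa'>\beta^2 .
\]
Take $k_0$ from Lemma \ref{seq}, and put
\[
\ell=\log T,\qquad Q=\lfloor T^{1/(d+1)}\rfloor,\qquad L=Q^d .
\]
An \emph{episode} is a non-empty sequence of at most $k_0L$ distributions $F^u$ with $|u|\le\ell^{-2}$. For large $T$, all these distributions belong to $\cN(F,\eta)$. The risk and the benchmark of an episode refer to its own periods only.

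\begin{lemma}\label{episode}
For all large $T$ and all $\lambda^2\ge T$, every procedure has $R\ge\beta\sqrt\ell\,R^0$ on some episode.
\end{lemma}

\begin{proof}
Suppose that, along a sequence $T\to\infty$, there are procedures with $R<\beta\sqrt\ell\,R^0$ on every episode. By Lemma \ref{embed}, we may run each procedure on a single Brownian motion $W$. The periods correspond to consecutive intervals between stopping times, and the drift is $u$ in a period with distribution $F^u$. All auxiliary randomization is included in the initial $\sigma$-field. Let $P_0$ and $E_0$ refer to zero drift throughout. By Wald's identity, the expected watching time of a period under $P_0$ equals its expected sample size.

For $k\le k_0$, call the periods in $((k-1)L,kL]$ the $k$th \emph{stretch}, and let $\Theta_k$ be its expected watching time under $P_0$. The constant episode of length $k_0L$ shows that $\Theta_k=O(\lambda\sqrt{\ell L})$. Pass to a subsequence along which
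\[
\Theta_k/(\lambda\xi\sqrt{\ell L})\to y_k\in[0,\infty)\qquad(k\le k_0).
\]
We shall show that the $y_k$ are positive and satisfy \eqref{system}, which is impossible. Fix $k$, and put $\rho=\lambda/\sqrt L\ge1$ and $\Lambda=\ell^{1/4}$.

\medskip\noindent\emph{Step 1: Dividing the watching time among time scales.}
For $0\le j\le d-2$, cut the $k$th stretch into $Q^{d-j}$ \emph{cells} of level $j$, each consisting of $Q^j$ periods. Call such a cell \emph{heavy} if its watching time exceeds $h_j=\ell\rho Q^j$. Averaged over the cells of level $j$, the expected watching time under $P_0$ is
\begin{equation}\label{avgtime}
\Theta_kQ^j/L=O(\sqrt\ell\,\rho Q^j).
\end{equation}
So the average probability of being heavy is $O(\ell^{-1/2})$.

Let $B$ be a cell of level $j\le d-3$. Let $\tau_B$ be the watching time in $B$, cut off as soon as the time accumulated in an enclosing cell of some level $j'$, with $j<j'\le d-2$, reaches $h_{j'}$. If that has happened before $B$ starts, $\tau_B=0$. Measured from the start of $B$, this is a stopping time bounded by $h_{j+1}$. Furthermore,
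\begin{equation}\label{disjoint}
\sum_{j=0}^{d-3}\ \sum_{B\text{ of level }j}E_0(\tau_B-h_j)^+\le\Theta_k .
\end{equation}
Indeed, at an instant counted at level $j$, the time accumulated in the cell of level $j$ exceeds its threshold, whereas the times accumulated at higher levels do not. So no instant is counted twice.

\medskip\noindent\emph{Step 2: Finding a poorly monitored scale.}
Let $W^B$ denote the increments of $W$ from the start of $B$. Put
\[
Z_B(u)=e^{uW^B(\tau_B)-u^2\tau_B/2},\qquad \overline Z_B=\frac{Z_B(u)+Z_B(-u)}2,\qquad f_B(u)=E_0(\overline Z_B-\Lambda)^+ .
\]
For cells of level $j$ we consider $u$ in
\[
\mathcal U_j=\{u>0:\ \ell^4\rho Q^j\le u^{-2}\le\ell^{-3}\rho Q^{j+1}\}.
\]
On this set, $u\le\ell^{-2}$ and $u^2h_j\le\ell^{-3}$. Under drift $0$ or $\pm u$, the Gaussian maximal inequality gives
\begin{equation}\label{small}
P\Big(\sup_{s\le h_j}|uW^B(s)|>\ell^{-1/2}\Big)\le2e^{-\ell^2/8}.
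\end{equation}

Let $Z_B'(u)$ be the factor of $Z_B(u)$ that comes from the times between $h_j$ and $\max(\tau_B,h_j)$. If $|uW^B(\tau_B\wedge h_j)|\le\ell^{-1/2}$, then $Z_B(\pm u)\le e^{1/\sqrt\ell}Z'_B(\pm u)$. The expectation of $Z_B(\pm u)$ over the complementary event is the probability of that event under drift $\pm u$, which is bounded by \eqref{small}. By convexity, for large $T$,
\[
f_B(u)\le e^{1/\sqrt\ell}f_B'(u)+2e^{-\ell^2/8},\qquad
f'_B(u)=\frac12\sum_\pm E_0\{Z_B'(\pm u)-\Lambda/2\}^+ .
\]
Apply Lemma \ref{brown} to $W^B(h_j+\cdot)-W^B(h_j)$ and $(\tau_B-h_j)^+$, and sum using \eqref{disjoint}. This gives
\[
\sum_{j=0}^{d-3}\int_{\mathcal U_j}\ \sum_{B\text{ of level }j}\frac{f'_B(u)}{u^2}\ \frac{2\,du}u\le\{1+o(1)\}\frac{\Theta_k}\kappa .
\]
The total mass of the sets $\mathcal U_j$ under $2\,du/u$ is $(d-2)(\log Q-7\log\ell)\sim\ell\kappa_1/\kappa$. Choose $j$ and $u\in\mathcal U_j$ at which the inner sum is at most its average. Then the mean $\overline f$ of $f_B(u)$ over the cells of level $j$ satisfies
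\begin{equation}\label{fbar}
\overline f\le\frac{u^2\rho Q^j}{\sqrt\ell}\Big\{\frac{\xi y_k}{\kappa_1}+o(1)\Big\}.
\end{equation}
The term $2e^{-\ell^2/8}$ has been absorbed, since $u^2\rho Q^j/\sqrt\ell\ge1/Q\ge e^{-\ell}$.

\medskip\noindent\emph{Step 3: A random episode.}
Fix $x>0$, and put
\[
p=\ell^{-2},\qquad z=pu^2\rho Q^j/\sqrt\ell,\qquad n=\lceil x/z\rceil .
\]
Then $\sqrt\ell/Q\le z\le\ell^{-13/2}$. Hence $nz\to x$, and $n\le Q$ for large $T$. Choose a window of $n$ consecutive cells $B_1,\dots,B_n$ of level $j$, uniformly among the windows inside the stretch. There are at least $Q^3$ cells of this level. So each $B_i$ takes any given value with at most $1+o(1)$ times the uniform probability.

Give the cells of the window independent drifts $u$, $-u$ and $0$, with probabilities $p/2$, $p/2$ and $1-p$. Give all earlier periods zero drift, and end the episode with $B_n$. Since $nQ^{j/2}\le Q^{(d-1)/2}=o(\sqrt L)$, every such episode has
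\begin{equation}\label{bench}
R^0/c\le2\lambda\xi\sqrt{kL}+O(\lambda nQ^{j/2})=\{2\sqrt k+o(1)\}\lambda\xi\sqrt L .
\end{equation}
Its expected sample size is at least $\sum_{i<k}\Theta_i$.

\medskip\noindent\emph{Step 4: The error in the window.}
From now on, $P_0$ and $E_0$ also average over the position of the window, which is included in the initial $\sigma$-field. All $o(1)$ terms are uniform in $i\le n$. Let $\mathcal A_i$ be the event that
\begin{itemize}
\item $\tau_{B_1},\dots,\tau_{B_i}$ equal the full watching times of their cells, and
\item $\tau_{B_i}\le h_j$ and $|uW^{B_i}(\tau_{B_i})|\le\ell^{-1/2}$.
\end{itemize}
The first condition can fail only if the window meets a heavy cell of level above $j$. As $n\le Q$, such a cell contains $B_1$ or $B_n$. By Step 1 and \eqref{small}, $P_0(\mathcal A_i)=1-o(1)$.

Suppose that $B_i$ has drift $\pm u$, and average over the drifts of the earlier cells. By Girsanov's theorem, the likelihood ratio with respect to $P_0$ at the end of $B_i$ equals, on $\mathcal A_i$,
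\[
\Pi_iZ_{B_i}(\pm u)\ge\{1-o(1)\}\Pi_i,\qquad\text{where }\ \Pi_i=\prod_{s<i}(1-p+p\overline Z_{B_s}).
\]
For every number $g$, Lemma \ref{embed} gives $\frac12\sum_\pm(g-G_{F^{\pm u}})^2\ge\{1-o(1)\}\gamma^2u^2$. Also $\lambda^2pQ^ju^2=z\lambda\sqrt{\ell L}$. The errors in the $Q^j$ periods of $B_i$ therefore contribute to the average of $R/c$ at least
\begin{equation}\label{cell}
\{1-o(1)\}\,\gamma^2z\lambda\sqrt{\ell L}\ E_0(\Pi_i;\mathcal A_i).
\end{equation}

To bound the last expectation, put $\Delta_s=\min(\overline Z_{B_s},\Lambda)-1$. Given the past at the start of $B_s$, the variable $\overline Z_{B_s}$ has mean one, because $\tau_{B_s}$ is bounded. So $\Delta_s$ has conditional mean $-\Gamma_s$, where $\Gamma_s\ge0$ and $E_0\Gamma_s\le\{1+o(1)\}\overline f$.

For $y>0$ we have $\{\min(y,\Lambda)-1\}^2\le2\Lambda(y-1-\log y)$. Also $-\log\overline Z_B\le u^2\tau_B/2$, since $\cosh\ge1$. By \eqref{avgtime},
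\[
E_0\Delta_s^2\le\Lambda u^2E_0\tau_{B_s}=O(\Lambda\ell z/p),\qquad\text{and so}\qquad p^2\sum_{s\le n}E_0\Delta_s^2=O(p\Lambda\ell)=o(1).
\]
The inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, gives
\[
\log\Pi_i\ge-p\sum_{s<i}\Gamma_s+p\sum_{s<i}(\Delta_s+\Gamma_s)-p^2\sum_{s<i}\Delta_s^2 .
\]
The middle term is a martingale with second moment $o(1)$, and the last term has mean $o(1)$. By \eqref{fbar}, $E_0(\log\Pi_i)^-\le iz\xi y_k/\kappa_1+o(1)$. Jensen's inequality now yields
\[
E_0(\Pi_i;\mathcal A_i)\ge E_0\min(\Pi_i,1)-o(1)\ge e^{-iz\xi y_k/\kappa_1}-o(1).
\]

Sum \eqref{cell} over $i\le n$ and add the sampling cost from Step 3. By our supposition, the total is less than $\beta\sqrt\ell$ times the bound \eqref{bench}. Divide by $\lambda\xi\sqrt{\ell L}$ and let $T\to\infty$. We obtain
\[
\sum_{i<k}y_i+\frac{\gamma^2}\xi\int_0^xe^{-s\xi y_k/\kappa_1}\,ds\le2\beta\sqrt k .
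\]
Letting $x\to\infty$ shows that $y_k>0$ and gives \eqref{system}. This contradicts Lemma \ref{seq}.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\emph{(i)} We build $\bF$ from episodes. Suppose that $F_1,\dots,F_t$ have been fixed and $T-t\ge k_0L$. The continuation of the procedure after period $t$ is itself a procedure, with the earlier data serving as auxiliary randomization. Append the episode that Lemma \ref{episode} provides for it. This episode depends on the law of the earlier data and not on their values, so the sequence is non-random. Repeat until fewer than $k_0L$ periods remain, and give those periods the distribution $F$.

Risk is additive over episodes, and $R^0$ is subadditive under concatenation. Hence
\[
R(\bF)\ge\beta\sqrt\ell\,\big\{R^0(\bF)-2\xi\sqrt{Ac\,k_0L}\big\}.
\]
For large $T$ we have $\xi_t\ge\xi/2$ for all $t$, so $R^0(\bF)\ge\xi\sqrt{AcT}$. Since $L=o(T)$, it follows that $R(\bF)\ge\{\beta-o(1)\}\sqrt\ell\,R^0(\bF)$, uniformly in the procedure and in $\lambda^2\ge T$. As $\beta<\chi$ was arbitrary, (i) is proved.

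\medskip\noindent\emph{(ii)} Let $\overline n=\lambda T^{-1/4}\ge1$. If $\sum_tEN_t\ge T\overline n$, the constant sequence has $R/R^0\ge T^{1/4}/(2\xi)$. Otherwise, at least half of the periods have $EN_t\le2\overline n$. In that case let $u=u_0/\sqrt{\overline n}$, with $u_0$ a small constant. Choose each $F_t$ independently from $F^u$ and $F^{-u}$ with equal probabilities.

Consider a period with $EN_t\le2\overline n$. The schedule and the earlier data are independent of the current sign. By Lemma \ref{embed}, the Kullback--Leibler divergence between the laws of the available data under the two signs is $O(u^2EN_t)=O(u_0^2)$. For small $u_0$, their total variation distance is at most $1/2$, and $|G_{F^u}-G_{F^{-u}}|\ge\gamma u$. The average squared error in that period is then at least $\gamma^2u^2/8$. Thus the average of $R/c$ is at least $\gamma^2u_0^2\lambda T^{5/4}/16$, whereas $R^0/c=O(\lambda T)$ for all these sequences. \qed

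\subsection{Proof of Theorem \ref{main}}

Since $R^*\le R^0$, it suffices to bound $R/R^0$ from below and $R/R^*$ from above. The lower bound is Theorem \ref{lower}(i), applied to the neighborhood in (C2). For the upper bound, use in \eqref{oracle} a partition that attains $R^*$. Whenever $A/c\ge CT\log(2T)$, this gives
\begin{equation}\label{ratio}
R(\bF)/R^*(\bF)\le\max\big\{C,\ (1+\eps)\chi\sqrt{\log T+C}\big\}.
\end{equation}
Let $T\to\infty$ and then $\eps\downarrow0$.

For the last assertion, let $C_j$ be the constant of Theorem \ref{upper} for a non-empty class $\cF_j$ and $\eps=1/j$. Use the procedure for the largest $j\le T$ such that $C_j\le(\log T)^{1/4}$ and $C_jT\log(2T)\le A/c$. Such a $j$ exists eventually and tends to infinity. Since the classes increase, \eqref{ratio} gives the required bound on each of them. \qed

\section{REFERENCES}

{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

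Assaf, D. (1988), ``A dynamic sampling approach for detecting a change in distribution,'' Annals of Statistics, 16, 236--253.

Assaf, D. and Ritov, Y. (1989), ``Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model,'' Annals of Statistics, 17, 793--800.

Auer, P., Gajane, P., and Ortner, R. (2019), ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' Proceedings of the 32nd Conference on Learning Theory.

Breiman, L. (1967), ``First exit times from a square root boundary,'' Proceedings of the Fifth Berkeley Symposium, vol. II, part 2, 9--16.

Chattopadhyay, B. and De, S. K. (2016), ``Estimation of Gini index within pre-specified error bound,'' Econometrics, 4, 30.

Chow, Y. S. and Martinsek, A. T. (1982), ``Bounded regret of a sequential procedure for estimation of the mean,'' Annals of Statistics, 10, 909--914.

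Dalang, R. C. and Shiryaev, A. N. (2015), ``A quickest detection problem with an observation cost,'' Annals of Applied Probability, 25, 1475--1512.

Davis, B. (1976), ``On the $L^p$ norms of stochastic integrals and other martingales,'' Duke Mathematical Journal, 43, 697--704.

De, S. K. and Chattopadhyay, B. (2015), ``Minimum risk point estimation of Gini index,'' arXiv:1503.08148.

Gafni, T., Iyengar, G., and Zeevi, A. (2026), ``The cost of learning under multiple change points,'' arXiv:2602.11406.

Ghosh, M. and Mukhopadhyay, N. (1979), ``Sequential point estimation of the mean when the distribution is unspecified,'' Communications in Statistics--Theory and Methods, 8, 637--652.

Gokhale, P., Khodak, M., and Silwal, S. (2026), ``Dynamic estimation of slowly varying sequences,'' arXiv:2606.23655.

Hoeffding, W. (1948), ``A class of statistics with asymptotically normal distribution,'' Annals of Mathematical Statistics, 19, 293--325.

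Immorlica, N., Kash, I., and Lucier, B. (2021), ``Buying data over time: Approximately optimal strategies for dynamic data-driven decisions,'' arXiv:2101.07304.

Kallenberg, O. (2002), Foundations of Modern Probability, 2nd ed., Springer, New York.

Lerche, H. R. (1986), ``The shape of Bayes tests of power one,'' Annals of Statistics, 14, 1030--1048.

Mazzetto, A. and Upfal, E. (2023), ``An adaptive algorithm for learning with unknown distribution drift,'' Advances in Neural Information Processing Systems, 36.

Patterson, H. D. (1950), ``Sampling on successive occasions with partial replacement of units,'' Journal of the Royal Statistical Society, Series B, 12, 241--255.

Robbins, H. (1959), ``Sequential estimation of the mean of a normal population,'' in Probability and Statistics (Harald Cram\'er Volume), Almqvist and Wiksell, 235--245.

Sen, P. K. and Ghosh, M. (1981), ``Sequential point estimation of estimable parameters based on U-statistics,'' Sankhy\=a, Series A, 43, 331--344.

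Shepp, L. A. (1967), ``A first passage problem for the Wiener process,'' Annals of Mathematical Statistics, 38, 1912--1914.

Shivam, Chattopadhyay, B., and Hazra, N. K. (2026), ``Asymptotically optimal sequential confidence interval for the Gini index under complex household survey design with sub-stratification,'' arXiv:2602.21579.

Wei, C.-Y. and Luo, H. (2021), ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' Proceedings of the 34th Conference on Learning Theory.

Woodroofe, M. (1977), ``Second order approximations for sequential point and interval estimation,'' Annals of Statistics, 5, 984--995.

Woodroofe, M. (1985), ``Asymptotic local minimaxity in sequential point estimation,'' Annals of Statistics, 13, 676--688.

Yakir, B. (1996), ``Dynamic sampling policy for detecting a change in distribution, with a probability bound on false alarm,'' Annals of Statistics, 24, 2199--2214.
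\par}

\end{document}
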